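# Multi-Output Learning via Local Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filtering with a bounded matrix-valued kernel has excess risk of order $n^{-1/2}$. In this paper we show that, under the same assumptions, choosing the amount of regularization separately at each test point makes this bound hold on all subsets of the input space at once. On every set of probability $p$, the mean squared error is at most of order $\sqrt{\log(e/p)/(np)}$. The rate $n^{-1/4}$, known for the $L^2$ error, then holds in $L^q$ for every $q<4$, and becomes $(\log n/n)^{1/q}$ for $q\ge4$. We extend the $L^q$ rates to source, capacity and embedding conditions and prove that they are minimax optimal, logarithms included. For every $q>2$, a filter with a single regularization parameter loses a power of $n$, however the parameter is chosen. Finally, we derive faster rates for multi-category classification.

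## 1 Introduction

In this paper we ask how the error of a vector-valued kernel method is distributed over the input space. Our starting point is Theorem 1 of (Baldassarre et al, 2011). It assumes a bounded kernel, bounded outputs and a risk minimizer $f_{\mathcal H}$ in the hypothesis space. It states that every admissible filter of qualification at least $1/2$ gives an estimator $f_{\mathbf z}$ with

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})=\|f_{\mathbf z}-f_{\mathcal H}\|_2^2\le \frac{C\log(4/\eta)}{\sqrt n}\tag{1}$$

with probability $1-\eta$. The exponent in (1) is optimal. Yet (1) allows an error of order one on a set of probability $n^{-1/2}$, although such a set contains about $\sqrt n$ examples. We strengthen the theorem by:

- Proving, under the same assumptions, a bound of type (1) on every subset of the input space, with $n$ replaced by the expected number of examples in the subset.
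- Finding the minimax rates in all $L^q$ norms, $2\le q<\infty$, also under the finer assumptions of later work.
- Showing that for $q>2$ no global choice of the regularization parameter attains these rates.

Under the assumptions of (1), the $L^q$ rates compare as follows, up to logarithms.

| | general $q$ | $q=4$ |
|---|---|---|
| Interpolation of known $L^2$ and uniform bounds | $n^{-1/(2q)}$ | $n^{-1/8}$ |
| Lower bound for any global parameter (Theorem 3) | $n^{-1/(q+2)}$ | $n^{-1/6}$ |
| Local parameter, minimax optimal (Theorems 1 and 3) | $n^{-1/\max(q,4)}$ | $n^{-1/4}$ |

Bound (1) builds on (Bauer et al, 2007; Caponnetto and De Vito, 2007). Optimal rates for general filters under source and capacity conditions are given in (Blanchard and Mücke, 2018; Lin et al, 2020). Stronger Hilbert norms, and through them the uniform norm, are treated under an embedding condition in (Fischer and Steinwart, 2020) and, for vector-valued filters, in (Meunier et al, 2024). These are the closest results for general kernels, and they give the first line of the table. More recent works determine the $L^2$ error on individual problems (Li et al, 2024; Lecué et al, 2025; Cheng, 2026). All of them use one parameter for the whole input space, as do the balancing principles of (De Vito et al, 2010; Blanchard et al, 2019). That point evaluation calls for less regularization than the $L^2$ error is known for Tikhonov regularization in Sobolev spaces (Tuo and Zou, 2024).

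The phenomenon we exploit is classical for Sobolev and Besov classes on a cube with a regular design. There the $L^q$ rates have two regimes and linear methods are suboptimal (Nemirovski, 1985; Donoho et al, 1995), while a local choice of bandwidth removes the polynomial loss (Lepski et al, 1997; Goldenshluger and Nemirovski, 1997). Our selection rule, including its slowly growing thresholds, is that of (Lepski et al, 1997), with the regularization parameter in place of the bandwidth.

Our contribution is to show that the phenomenon needs no smoothness, no geometry and no condition on the input distribution. It occurs for every bounded kernel, even when the regression function is not in the hypothesis space. The latter case rests on a pointwise moment bound for a one-pass form of L2 boosting (Lemma 2). We are not aware of earlier results of this kind for general kernels.

Sect. 2 fixes the setting. Sect. 3 defines the estimators and states the upper and lower bounds. Sect. 4 comments on kernels and computations, Sect. 5 treats classification and Sect. 6 concludes. The proofs are in the appendix.

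## 2 Learning Vector-valued Functions: Setting and Assumptions

### 2.1 Risk and Error Norms

The examples $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R^d$, with marginal $\rho_X$ and regression function $f_\rho$. We write $|\cdot|$ for the Euclidean norm and assume $|y|\le M$. We set

$$\mathcal E(f)=\int|y-f(x)|^2d\rho,\qquad \|f\|_q^q=\int|f(x)|^qd\rho_X .$$

### 2.2 Kernels and Regularity Conditions

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable matrix-valued kernel $\Gamma$ and norm $\|\cdot\|_\Gamma$. We write $\Gamma_xc=\Gamma(\cdot,x)c$, so that $f(x)=\Gamma_x^*f$. The kernel is bounded, and we rescale it so that

$$\operatorname{Tr}\Gamma(x,x)\le1\quad\text{for all }x.\tag{2}$$

Define

$$T=\int\Gamma_x\Gamma_x^*\,d\rho_X,\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^n\Gamma_{x_i}\Gamma_{x_i}^*,\qquad \mathcal N_x(\lambda)=\operatorname{Tr}\big(\Gamma_x^*(T+\lambda)^{-1}\Gamma_x\big).$$

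We assume that $\mathcal E$ has a minimizer $f_{\mathcal H}$ on $\mathcal H$, which may differ from $f_\rho$. Then $Tf_{\mathcal H}=\int\Gamma_xy\,d\rho$, and for $f\in\mathcal H$

$$\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_2^2=\|T^{1/2}(f-f_{\mathcal H})\|_\Gamma^2 .$$

For $r\ge1/2$ and $0<b\le\alpha\le1$, we consider the source condition

$$f_{\mathcal H}=T^{r-1/2}w,\qquad\|w\|_\Gamma\le R,\tag{3}$$

and the capacity and embedding conditions

$$\int\mathcal N_x(\lambda)\,d\rho_X\le Q\lambda^{-b},\qquad \mathcal N_x(\lambda)\le Q\lambda^{-\alpha}\ \ \rho_X\text{-a.e.},\qquad 0<\lambda\le1.\tag{4}$$

Note that (2) and (3) give $|f_{\mathcal H}(x)|\le\|f_{\mathcal H}\|_\Gamma\le R$.

**Remark 1.** *For $r=1/2$ and $b=\alpha=Q=1$, condition (4) always holds and (3) says only that $\|f_{\mathcal H}\|_\Gamma\le R$. This is the setting of (1), and we call it the basic case.*

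Constants $C,c,c_0,c_1,N_0$ depend only on $M,R,Q,r,b,\alpha$ and the constants of the filter. A subscript $q$ indicates a further dependence on $q$. The values of $C,c$ may change from line to line.

## 3 Spectral Regularization with a Local Parameter

### 3.1 From a Global to a Local Parameter Choice

A family of Borel functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, is an *admissible filter* with qualification $\bar\nu$ if

$$|\sigma g_\lambda(\sigma)|\le D,\qquad|g_\lambda(\sigma)|\le B/\lambda,\qquad|1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\le\gamma_\nu\lambda^\nu\quad(0\le\nu\le\bar\nu).$$

Examples are Tikhonov regularization and its iterates, L2 boosting, the $\nu$-method and the truncated singular value decomposition. The spectral estimator is

$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})\,\frac1n\sum_{i=1}^n\Gamma_{x_i}y_i .$$

Fix $0<\eta\le1$ and put $L=\log(4/\eta)$, $\Lambda=\log(4n/\eta)$ and

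$$\lambda_0=\Big(\frac Ln\Big)^{\frac1{2r+b}},\qquad\lambda_*=\Big(\frac{c_0\Lambda}n\Big)^{\frac1{2r}},\qquad\lambda_j=2^{-j}\lambda_0,\qquad\tau_j=c_1\sqrt{\frac{L+j}{n\lambda_j^{\alpha}}}.$$

The constants $c_0,c_1$ are fixed in the appendix. Let $J$ be the largest index with $\lambda_J\ge\lambda_*$.

We start from the usual estimator $f_0=f_{\mathbf z}^{\lambda_0}$ and check it against less regularized estimators $f_1,\dots,f_J$. These can be computed in either of two ways.

**Filter path.** Take $f_j=f_{\mathbf z}^{\lambda_j}$. We allow this choice when $f_{\mathcal H}=f_\rho$ and $\bar\nu>r$.

**One-pass path.** This choice is always allowed. With step size $s=1/(n\lambda_j)$ and $h_0=0$, set

$$h_i=h_{i-1}+s\,\Gamma_{x_i}\big(y_i-h_{i-1}(x_i)\big),\qquad i=1,\dots,n,\tag{5}$$

and let $f_j$ be the average of the $h_i$ with $n/2<i\le n$. This is L2 boosting with one example per step, that is, tail-averaged stochastic gradient descent (Dieuleveut and Bach, 2016; Mücke et al, 2019).

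At a point $x$ we select the most regularized estimator that agrees with all the following ones:

$$\hat\jmath(x)=\min\{j\le J:\ |f_j(x)-f_k(x)|\le4\tau_k\ \text{ for all }j<k\le J\}.$$

The *local estimator* $\hat f(x)$ is the projection of $f_{\hat\jmath(x)}(x)$ on the Euclidean ball of radius $R$.

In general $\hat f\notin\mathcal H$. To return to $\mathcal H$, take $n$ further independent inputs $x_1',\dots,x_n'$, obtained if necessary by splitting the sample, and let

$$\tilde f\in\operatorname*{argmin}_{\|f\|_\Gamma\le R}\ \sum_{i=1}^n\Psi\big(|f(x_i')-\hat f(x_i')|\big),\qquad\Psi(t)=\frac{nt^4}{L+\log(1+nt^4)}.\tag{6}$$

By the usual projection argument, a minimizer exists among the functions $\sum_i\Gamma_{x_i'}a_i$ with $a_i\in\mathbb R^d$.

### 3.2 Error Bounds for Local Spectral Regularization

Our main theorem has the assumptions of (1).

**Theorem 1.** *Assume $\bar\nu\ge1/2$ and $\|f_{\mathcal H}\|_\Gamma\le R$, use the parameters of the basic case, and let $n\ge N_0L$. With probability at least $1-\eta$, both $f=\hat f$ and $f=\tilde f$ have the following properties.*

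*(i) For every measurable $S\subset\mathcal X$ with $p=\rho_X(S)>0$,*

$$\frac1p\int_S|f-f_{\mathcal H}|^2d\rho_X\le C\sqrt{\frac{\log(4/(\eta p))}{np}}.\tag{7}$$

*(ii) For every $2\le q<\infty$,*

$$\|f-f_{\mathcal H}\|_q\le C_q\begin{cases}(L/n)^{1/4},&q<4,\\ (\Lambda/n)^{1/q},&q\ge4.\end{cases}$$

Three comments are in order. First, the case $S=\mathcal X$ gives $\mathcal E(\tilde f)-\mathcal E(f_{\mathcal H})\le C\sqrt{L/n}$, so $\tilde f$ satisfies (1).

Second, on a set of probability $p$, bound (1) gives only $1/(p\sqrt n)$, which is void for $p\le n^{-1/2}$. Bound (7) is informative down to $p$ of order $\log n/n$, and the set may depend on the data.

Third, suppose that $f_{\mathcal H}=f_\rho$ and that the test inputs have density $\omega$ with respect to $\rho_X$. By (ii) and the Cauchy–Schwarz inequality, the excess test risk is at most $C\|\omega\|_2\sqrt{\Lambda/n}$, for all $\omega$ at once. Square integrable densities are handled in (Ma et al, 2023) by reweighting the examples with a truncation of $\omega$. Here no knowledge of $\omega$ is used.

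The next result covers the finer assumptions. Put

$$\vartheta=\frac12-\frac1q,\qquad q^*=2+\frac{4r}\alpha .$$

**Theorem 2.** *Assume (3), (4) and $\bar\nu\ge r$. Let $2\le q<\infty$ and $n\ge N_qL$. With probability at least $1-\eta$,*

$$\|\hat f-f_{\mathcal H}\|_q\le C_q\begin{cases}(L/n)^{\frac{r-(\alpha-b)\vartheta}{2r+b}},&q<q^*,\\[1mm] (\Lambda/n)^{\frac{r-\alpha\vartheta}{2r}},&q\ge q^*.\end{cases}\tag{8}$$

The estimator does not depend on $q$. For $q=2$ we recover the known optimal rate. Interpolating between the $L^2$ and uniform bounds of (Fischer and Steinwart, 2020; Meunier et al, 2024) gives the exponent $(r-\alpha\vartheta)/(2r+b)$. The exponent in (8) is strictly larger for every $q>2$ and all $r,b,\alpha$.

### 3.3 Lower Bounds

Take $d=1$ and the linear kernel on the unit ball of $\ell^2$. Let $\mathcal P$ be the set of distributions with $f_\rho=f_{\mathcal H}$ that satisfy our assumptions with $M=R=Q=1$.

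**Theorem 3.** *Fix $r,b,\alpha$ and $2\le q<\infty$, and let $n$ be large enough.*

*(i) For every estimator $f$, even one that knows $\rho_X$, there is $\rho\in\mathcal P$ such that, with probability at least $1/2$,*

$$\|f-f_\rho\|_q\ge c_q\max\Big\{n^{-\frac{r-(\alpha-b)\vartheta}{2r+b}},\ \Big(\frac{\log n}n\Big)^{\frac{r-\alpha\vartheta}{2r}}\Big\}.$$

*(ii) For every admissible filter with $\bar\nu\ge1/2$ there is $\rho\in\mathcal P$ such that, with probability at least $1/2$,*

$$\inf_{0<\lambda\le1}\|f_{\mathbf z}^\lambda-f_\rho\|_q\ge c_q\,n^{-\frac{r-\alpha\vartheta}{2r+2b/q}}.$$

By (i), the $L^q$ rates of Theorems 1 and 2 are optimal at fixed confidence. In particular, in the basic case the rate $n^{-1/4}$ is attainable exactly when $q<4$.

Part (ii) covers every global parameter choice, including one that knows $f_\rho$. Its exponent is below the second exponent in (8). For $q>2$ it is also below the first: it is less than $1/2$, and the first exponent in (8) is obtained by adding $b\vartheta$ to its numerator and $2b\vartheta$ to its denominator.

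## 4 Kernels and Computational Cost

The output dimension enters our constants only through the normalization (2). A trace bound is also implicit in the proof of (1), whose concentration lemma comes from (Caponnetto and De Vito, 2007). An operator norm bound does not suffice for that lemma. Indeed, for $\Gamma(x,x')=\operatorname{diag}(x)\operatorname{diag}(x')$ with $x$ uniform on $\{0,1\}^d$ and $d\gg2^n$, one has $\|T-T_{\mathbf x}\|=1/2$ with high probability.

For $\Gamma=KI$, with a scalar kernel such that $K(x,x)\le1$, the results on $\hat f$ need no rescaling. They hold with $\mathcal N_x$ computed from $K$ and with constants free of $d$. The reason is that the operators in Lemmas 1–3 are those of $K$ tensored with the identity, and have the same operator norms.

The path has $J\le2\log n$ levels. One pass of (5) costs $O(n^2d^2)$ operations, so the whole one-pass path costs as much as $O(\log n)$ iterations of L2 boosting. Evaluating $\hat f$ at a point takes $O(nd^2\log n)$ operations.

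## 5 Multi-category Classification

Code the $d$ classes by the standard basis of $\mathbb R^d$, so that $f_\rho(x)$ is the vector of class probabilities. Let $\Delta(x)$ be the gap between its two largest entries. Write $\mathcal R$ for the misclassification error and $\mathcal R^*$ for its minimum, and let $\hat c(x)=\operatorname{argmax}_k\hat f^k(x)$.

**Theorem 4.** *In the setting of Theorem 1, let $f_\rho=f_{\mathcal H}$. Assume $\rho_X(\Delta\le t)\le At^\beta$ for all $t>0$, with $\beta\ge0$. With probability at least $1-\eta$,*

$$\mathcal R(\hat c)-\mathcal R^*\le C_{A,\beta}\,(\Lambda/n)^{\frac{1+\beta}{4+\beta}}.$$

The classifier does not use $\beta$. Combining (1) with a comparison inequality, as in (Yao et al, 2007), gives the exponent $(1+\beta)/(4+2\beta)$, which never reaches $1/2$. The exponent above tends to $1$ as $\beta$ grows. It is the one obtained in (Audibert and Tsybakov, 2007), for binary problems with metric entropy of order $\varepsilon^{-2}$, by minimizing the empirical misclassification error over a net.

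## 6 Conclusion

We showed that the assumptions behind the excess risk bound for spectral filtering are enough to control the error on every subset of the input space. A local choice of the parameter attains the minimax rate in every $L^q$ norm, and for $q>2$ no global choice does.

Some questions remain. Our estimators use $M$ and $R$, which the parameter choice in (1) does not, and we have not optimized the constants. We do not know whether the filter path can replace the one-pass path when $f_{\mathcal H}\ne f_\rho$. Nor do we know whether some estimator satisfies (7) with constants free of $d$ for all kernels bounded in operator norm.

## Appendix: Proofs

### Appendix A: Operators and Probabilistic Tools

We write $\|\cdot\|$ for the operator norm, and $[X]_p=(\mathbb E|X|^p)^{1/p}$ for a random element $X$ of a Hilbert space with norm $|\cdot|$.

Let $(A,\mu)$ be either $T$ with $\rho_X$, or $T_{\mathbf x}$ with the empirical measure of the inputs. Bounding the operator norm by the Hilbert–Schmidt norm gives, for bounded Borel $\phi$,

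$$\int\|\Gamma_x^*\phi(A)\Gamma_{x'}\|^2d\mu(x')\le\operatorname{Tr}\big(\Gamma_x^*A\phi(A)^2\Gamma_x\big),\qquad\|(T+\lambda)^{-1/2}\Gamma_x\|^2\le\mathcal N_x(\lambda)\le\frac1\lambda.\tag{9}$$

We use four known results.

**(F1)** (Pinelis, 1994, Theorem 3.5). If $d_i$ are martingale differences in a Hilbert space and $|d_i|\le a_i$, then $\mathrm P[|\sum d_i|\ge t]\le2\exp(-t^2/(2\sum a_i^2))$. Hence $[\sum d_i]_p\le C(p\sum a_i^2)^{1/2}$ for $p\ge2$.

**(F2)** (Pinelis, 1994, Theorem 4.1). There is an absolute constant $K_0\ge1$ such that, for martingale differences in a Hilbert space and $p\ge2$,

$$\Big[\sum d_i\Big]_p\le K_0\Big(\sqrt p\,\Big[\sum\mathbb E_{i-1}|d_i|^2\Big]_{p/2}^{1/2}+p\,\big[\max_i|d_i|\big]_p\Big).$$

**(F3)** (Tropp, 2015, Theorem 7.7.1; Minsker, 2017, Sect. 3.2, for Hilbert spaces). Let $X_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ and $\sum\mathbb EX_i^2\le V$. For $t\ge\|V\|^{1/2}+U/3$,

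$$\mathrm P\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le4\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$

**(F4)** (Bhatia, 1997, Chapters V and X; Blanchard and Mücke, 2018). The map $A\mapsto A^a$ is operator monotone for $0\le a\le1$. For $a>0$ and $0\le A,A'\le I$, we have $\|A^a-A'^a\|\le C_a\|A-A'\|^{\min(a,1)}$.

We fix $c_0=256K_0^2$ and set $p_j=2+L+j$.

Let $N=n/L\ge N_0$. Since $\Lambda\le2L+\log N$, we have $\lambda_*^{2r}\le c_0(2+\log N)/N$, whereas $\lambda_0^{2r}=N^{-2r/(2r+b)}$. So for $N_0$ large we have $\lambda_*\le\lambda_0\le1$ and $J\ge c\log N$.

Since $2r\ge1$, we also have $\lambda_*\ge c_0\Lambda/n$. This gives $J\le2\log n$ and $p_j\le4\Lambda$. Thus $L+J$ is comparable to $\Lambda$, and

$$\frac{p_j}{n\lambda_j}\le\frac1{64K_0^2},\qquad\tau_j\le\tau_{j+1}\le2\tau_j,\qquad c\,\lambda_*^{r-\alpha/2}\le\tau_J\le C\lambda_*^{r-\alpha/2}.\tag{10}$$

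### Appendix B: Proofs

We decompose $f_j-f_{\mathcal H}=u_j+v_j$. If $f_j$ is a spectral estimator, we set $\psi_j(\sigma)=1-\sigma g_{\lambda_j}(\sigma)$ and

$$u_j=-\psi_j(T_{\mathbf x})f_{\mathcal H},\qquad v_j=g_{\lambda_j}(T_{\mathbf x})\xi,\qquad\xi=\frac1n\sum_{i=1}^n\Gamma_{x_i}\big(y_i-f_{\mathcal H}(x_i)\big).$$

If $f_j$ comes from (5), we set $v_j=f_j-\mathbb Ef_j$. Taking expectations in (5) gives

$$\mathbb Eh_i=f_{\mathcal H}-(I-sT)^if_{\mathcal H}.\tag{11}$$

So in this case $u_j=-\psi_j(T)f_{\mathcal H}$, where $0\le\psi_j(\sigma)\le e^{-\sigma/(2\lambda_j)}$.

The argument needs $u_j$ to be small on average over $x$, and $v_j$ to be small at each fixed $x$. The first two lemmas provide these facts.

**Lemma 1.** *There is an event $G$, determined by $x_1,\dots,x_n$ and of probability at least $1-\eta/4$, on which $T+\lambda\le2(T_{\mathbf x}+\lambda)$ for all $\lambda\ge\lambda_*$, and*

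$$\sum_{j=0}^J\lambda_j^{-2r}\|u_j\|_2^2\le C,\qquad\|u_J\|_\infty\le C\tau_J .$$

*Proof.* Put $T_*=T+\lambda_*$ and $U=1/(n\lambda_*)\le1/(256\Lambda)$. Apply (F3) with $t=1/2$ to

$$X_i=\tfrac1nT_*^{-1/2}(T-\Gamma_{x_i}\Gamma_{x_i}^*)T_*^{-1/2},\qquad V=U(TT_*^{-1}+P),$$

where $P$ is any rank one projection. Here $U\le\|V\|\le2U$ and $\operatorname{Tr}V/\|V\|\le1+1/\lambda_*\le2n$. So $T-T_{\mathbf x}\le T_*/2$ except with probability $8ne^{-1/(18U)}\le\eta/8$. This gives the first claim.

By (F1) in the Hilbert–Schmidt norm, $\|T-T_{\mathbf x}\|\le4\sqrt{L/n}\le\lambda_*^r$ except with probability $\eta/8$. Let $G$ be the event on which both bounds hold.

Let $A$ be $T$ or $T_{\mathbf x}$, and let $a=r-1/2$. We claim that $\|(A+\lambda_*)^{-a}T^a\|\le C$ on $G$. For $a\le1/2$ this follows from $T\le2(A+\lambda_*)$ and operator monotonicity. For $a>1/2$ we have $r>1$, so $r\min(a,1)\ge a$. Then (F4) gives $\|T^a-A^a\|\le C\lambda_*^a$, and the claim follows again.

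Hence $f_{\mathcal H}=(A+\lambda_*)^aw_A$ with $\|w_A\|_\Gamma\le C$. With $A$ the operator in the definition of $u_j$,

$$\|T_*^{1/2}u_j\|_\Gamma^2\le2\,\|(A+\lambda_*)^r\psi_j(A)w_A\|_\Gamma^2 .$$

Let $\nu=\min(\bar\nu,r+1)$ for a spectral estimator and $\nu=r+1$ for a one-pass estimator. Since $\lambda_j\ge\lambda_*$, writing $z_j=(\sigma+\lambda_*)/\lambda_j$ we have

$$\lambda_j^{-2r}(\sigma+\lambda_*)^{2r}\psi_j(\sigma)^2\le C\min\{z_j^{2r},z_j^{-2(\nu-r)}\}.$$

For $j=0$ the right side is bounded, as $\nu\ge r$. For $j\ge1$ we have $\nu>r$, and the $z_j$ form a geometric sequence, so the sum over $j$ is bounded uniformly in $\sigma$. The spectral theorem gives $\sum_j\lambda_j^{-2r}\|T_*^{1/2}u_j\|_\Gamma^2\le C$, which implies the second claim.

Finally, by (9), (4) and $\lambda_J<2\lambda_*$, for almost every $x$

$$|u_J(x)|\le\mathcal N_x(\lambda_*)^{1/2}\|T_*^{1/2}u_J\|_\Gamma\le C\lambda_*^{r-\alpha/2}.$$

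The last claim now follows from (10). □

**Lemma 2.** *There is a constant $C_0$, independent of $c_1$, such that for $1\le j\le J$ and every $x$,*

$$[\mathbf 1_G\,v_j(x)]_{p_j}\le C_0\sqrt{p_j\,\mathcal N_x(\lambda_j)/n}.$$

*Proof.* Write $p=p_j$ and $\lambda=\lambda_j$.

*Filter path.* Since $f_{\mathcal H}=f_\rho$, given the inputs $v_j(x)$ is a sum of independent centered vectors. Their norms are at most $a_i=\frac{M+R}n\|\Gamma_x^*g_\lambda(T_{\mathbf x})\Gamma_{x_i}\|$. We have $\sigma g_\lambda(\sigma)^2\le D(B+D)/(\sigma+\lambda)$, and $(T_{\mathbf x}+\lambda)^{-1}\le2(T+\lambda)^{-1}$ on $G$. So (9) gives $\sum a_i^2\le C\mathcal N_x(\lambda)/n$ on $G$, and (F1) applies.

*One-pass path.* We use the martingale decomposition familiar from online learning (Tarrès and Yao, 2014). The vectors

$$\zeta_i=\Gamma_{x_i}\big(y_i-h_{i-1}(x_i)\big)-T(f_{\mathcal H}-h_{i-1})$$

are martingale differences, and by induction

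$$h_k-\mathbb Eh_k=s\sum_{i\le k}(I-sT)^{k-i}\zeta_i.\tag{12}$$

Let $m=\max_{k\le n}\sup_{x'}\big[M+|h_k(x')|\big]_p$. It is finite because $\|h_k\|_\Gamma\le ksM$.

We first prove a general bound. Fix $x$ and deterministic bounded functions $\phi_i$, and put $a_i(x')=\|\Gamma_x^*\phi_i(T)\Gamma_{x'}\|$. Suppose that a number $W$ satisfies

$$\sum_i\int a_i^2\,d\rho_X\le W,\qquad\sup_{i,x'}a_i(x')^2\le W/p.\tag{13}$$

Let $d_i=\Gamma_x^*\phi_i(T)\zeta_i$. Since $x_i$ is independent of $h_{i-1}$,

$$\mathbb E_{i-1}|d_i|^2\le\int a_i(x')^2\big(M+|h_{i-1}(x')|\big)^2d\rho_X(x'),\qquad\mathbb E|d_i|^p\le(2m)^p\int a_i^p\,d\rho_X .$$

By Minkowski's inequality, the first bound gives $[\sum\mathbb E_{i-1}|d_i|^2]_{p/2}\le m^2W$. Summing the second over $i$ gives $[\max_i|d_i|]_p\le2m(W/p)^{1/2-1/p}W^{1/p}$. As $p^{1/p}\le3/2$, (F2) yields

$$\Big[\sum_i\Gamma_x^*\phi_i(T)\zeta_i\Big]_p\le4K_0\,m\sqrt{pW}.\tag{14}$$

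We apply (14) twice. First take $\phi_i(\sigma)=s(1-s\sigma)^{k-i}$ for $i\le k$. Then $\sum_i\sigma\phi_i(\sigma)^2\le s$ and $a_i\le s$. By (9), (2) and $ps\le1$, condition (13) holds with $W=s$. By (11), $|\mathbb Eh_k(x)|\le R$. Taking the supremum over $k$ and $x$, and using (12) and (10), we get

$$m\le M+R+4K_0m\sqrt{ps}\le M+R+m/2 .$$

So $m\le2(M+R)$.

Next, averaging (12) over $n/2<k\le n$ gives $v_j=\sum_i\phi_i(T)\zeta_i$ with

$$0\le\phi_i(\sigma)\le\min\Big\{s,\frac2{n\sigma}\Big\}\le\frac3{n(\sigma+\lambda)}.$$

Let $W=9\mathcal N_x(\lambda)/n$. By (9), $\sum_i\int a_i^2d\rho_X\le W$ and $a_i^2\le9\mathcal N_x(\lambda)/(n^2\lambda)=Ws\le W/p$. Now (14) proves the lemma. □

Since $p_j\le3(L+j)$, by (4) we can fix $c_1\ge1$ so that the bound of Lemma 2 is at most $2^{-(2r+3)}\tau_j$ for almost every $x$. Define

$$e_j(x)=|f_j(x)-f_{\mathcal H}(x)|,\qquad E_j=\{e_j>2\tau_j\},\qquad\hat e(x)=|\hat f(x)-f_{\mathcal H}(x)|.$$

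**Lemma 3.** *With probability at least $1-3\eta/4$,*

$$\|e_0\|_2^2\le C\lambda_0^{2r},\qquad\sum_{j=0}^J\frac{\tau_j^2\rho_X(E_j)}{\lambda_j^{2r}}\le C,\qquad\int_{E_J}e_J^q\,d\rho_X\le C_q\tau_J^{q-2}\lambda_J^{2r}\quad(2\le q\le p_J).$$

*Proof.* The first bound follows the standard argument. On $G$ we have $\|v_0\|_2\le2(B+D)\|(T+\lambda_0)^{-1/2}\xi\|_\Gamma$. The terms of $\xi$ are centered, so (F2), (9), (4) and (10) give

$$\big[(T+\lambda_0)^{-1/2}\xi\big]_{p_0}\le C\Big(\sqrt{\frac{p_0}{n\lambda_0^b}}+\frac{p_0}{n\sqrt{\lambda_0}}\Big)\le C\lambda_0^r .$$

By Markov's inequality and Lemma 1, the first bound holds on $G$ outside an event of probability $e^{-p_0}\le\eta/4$.

For $j\ge1$ let $Z_j=\lambda_j^{-2r}\tau_j^{2-p_j}\int|v_j|^{p_j}d\rho_X$. Raise the bound of Lemma 2 to the power $p_j$, and estimate all but two of the factors by $2^{-(2r+3)}\tau_j$. Integrating in $x$ and using (4),

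$$\mathbb E[\mathbf 1_GZ_j]\le C\,2^{-(2r+3)(L+j)}\,\frac{L+j}{n\lambda_j^{2r+b}}\le C\eta\,(1+j)4^{-j},$$

because $n\lambda_0^{2r+b}=L$. By Markov's inequality, $\sum_jZ_j\le C$ on $G$ outside an event of probability $\eta/4$.

On $E_j$, the larger of $|u_j|$ and $|v_j|$ is at least $e_j/2>\tau_j$. So for $j\ge1$ and $2\le q\le p_j$,

$$\int_{E_j}e_j^q\,d\rho_X\le2^q\big(\|u_j\|_q^q+\tau_j^{q-2}\lambda_j^{2r}Z_j\big).$$

The second bound follows from the case $q=2$ and Lemma 1, since $\tau_j^2\rho_X(E_j)\le\int_{E_j}e_j^2\,d\rho_X$ and the term $j=0$ is covered by the first bound. The third follows from the case $j=J$, Lemma 1 and $\|u_J\|_q^q\le\|u_J\|_\infty^{q-2}\|u_J\|_2^2$. □

The next lemma is Lepski's deterministic argument.

**Lemma 4.** *If $x$ lies in no $E_j$, then $\hat e(x)\le e_0(x)\le2\tau_0$. Otherwise, let $k$ be the largest index with $x\in E_k$. Then $\hat e(x)\le12\tau_k$ if $k<J$, and $\hat e(x)\le3e_J(x)$ if $k=J$.*

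*Proof.* The projection does not increase the distance to $f_{\mathcal H}(x)$. If $x\notin E_l$ for all $l\ge j$, then $|f_j(x)-f_l(x)|\le2\tau_j+2\tau_l\le4\tau_l$ for $l>j$, so $\hat\jmath(x)\le j$.

With $j=0$ this proves the first claim. With $j=k+1\le J$ it gives $\hat e(x)\le4\tau_{k+1}+e_{k+1}(x)\le6\tau_{k+1}\le12\tau_k$. Finally, we always have $\hat e\le4\tau_J+e_J$, which is at most $3e_J$ on $E_J$. □

We can now prove Theorem 2.

*Proof.* Take $N_q$ so large that $p_J\ge q$. By Lemma 4,

$$\hat e^q\le(2\tau_0)^{q-2}e_0^2+\sum_{k<J}(12\tau_k)^q\mathbf 1_{E_k}+3^qe_J^q\mathbf 1_{E_J}.$$

Lemma 3 then gives $\|\hat e\|_q^q\le C_q\max_{k\le J}\tau_k^{q-2}\lambda_k^{2r}$. Moreover,

$$\tau_k^{q-2}\lambda_k^{2r}=\tau_0^{q-2}\lambda_0^{2r}\,(1+k/L)^{(q-2)/2}\,2^{-k\alpha(q^*-q)/2}.$$

If $q<q^*$, the maximum is at most $C_q$ times the term $k=0$. Since $\tau_0=c_1\lambda_0^{r-(\alpha-b)/2}$, we get $\|\hat e\|_q\le C_q\lambda_0^{r-(\alpha-b)\vartheta}$.

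If $q\ge q^*$, the maximum is attained at $k=J$, and (10) gives $\|\hat e\|_q\le C_q\lambda_*^{r-\alpha\vartheta}$. These are the two bounds in (8). □

For Theorem 1 we need two properties of $\Psi$:

$$\Psi(at)\le a^4\Psi(t)\ \text{ for }a\ge1,\qquad\Psi(t)/t^2\ \text{ is increasing}.\tag{15}$$

The second holds because $L+\log(1+z)\ge2z/(1+z)$ for $z\ge0$.

Let $P_n$ be the empirical measure of $x_1',\dots,x_n'$. The following lemma adapts the Gaussian perturbation proof of margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2003).

**Lemma 5.** *With probability at least $1-\eta/8$, every $u\in\mathcal H$ with $\|u\|_\Gamma\le2R$ satisfies*

$$\int\Psi(|u|)\,d\rho_X\le C+C\int\Psi(|u|)\,dP_n .$$

*Proof.* Let $\mathcal T$ be the set of powers of two in $[n^{-1/4},2R]$. Fix $t\in\mathcal T$ and put $\varepsilon=t/(1+\sqrt{2\log n})$.

Let $(\varphi_k)$ be an orthonormal basis of $\mathcal H$. For a real sequence $\omega$, let $F_\omega(x)=\sum_k\omega_k\varphi_k(x)$, set to zero where the series diverges, and let $S_\omega=\{|F_\omega|>2t\}$. Let $\pi_u$ be the law of independent $\omega_k\sim N(\langle u,\varphi_k\rangle_\Gamma,\varepsilon^2)$, so that $\mathrm{KL}(\pi_u\|\pi_0)=\|u\|_\Gamma^2/(2\varepsilon^2)$.

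Under $\pi_u$, the vector $F_\omega(x)$ is Gaussian with mean $u(x)$ and covariance $\varepsilon^2\Gamma(x,x)$. By (2) and Gaussian concentration, it lies within $t$ of $u(x)$ with probability at least $1-1/n$.

For each $\omega$ we have $\mathbb E\exp\big(\frac n2\rho_X(S_\omega)-nP_n(S_\omega)\big)\le1$. Integrate with respect to $\pi_0$, and apply Markov's inequality and the bound $\int H\,d\pi_u\le\mathrm{KL}(\pi_u\|\pi_0)+\log\int e^Hd\pi_0$. With probability at least $1-\delta$, for all $u$,

$$\int\Big(\tfrac12\rho_X(S_\omega)-P_n(S_\omega)\Big)d\pi_u\le\frac1n\Big(\frac{\|u\|_\Gamma^2}{2\varepsilon^2}+\log\frac1\delta\Big).$$

Take $\delta=\eta/(8|\mathcal T|)$ and a union bound. For all $t\in\mathcal T$ and $\|u\|_\Gamma\le2R$ we obtain

$$\rho_X(|u|>3t)\le2P_n(|u|>t)+\frac{C\Lambda}{nt^2}.\tag{16}$$

By (15), for $0\le a\le2R$,

$$\Psi(a)\le6^4+6^4\sum_{t\in\mathcal T}\Psi(t)\mathbf 1_{\{a>3t\}},\qquad\sum_{t\in\mathcal T}\Psi(t)\mathbf 1_{\{a>t\}}\le2\Psi(a).$$

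Also $\Lambda\le L+\log(1+nt^4)+4\log_+(1/t)$, so

$$\sum_{t\in\mathcal T}\Psi(t)\frac\Lambda{nt^2}\le\sum_{t\in\mathcal T}t^2\big(1+4\log_+(1/t)\big)\le C.$$

Multiplying (16) by $\Psi(t)$ and summing over $t$ proves the lemma. □

We turn to the proof of Theorem 1.

*Proof.* We first show that, with probability at least $1-\eta$, both estimators satisfy

$$\int\Psi(|f-f_{\mathcal H}|)\,d\rho_X\le C.\tag{17}$$

In the basic case (10) gives $\tau_J\ge c$, so $\hat e\le2R\le C\tau_J$. By Lemma 4 and (15),

$$\Psi(\hat e)\le C\Psi(\tau_0)+C\sum_{k\le J}\Psi(\tau_k)\mathbf 1_{E_k}.$$

Since $n\tau_k^4=c_1^44^k(L+k)^2/L\ge e^k$, we have $\Psi(\tau_k)\le n\tau_k^4/(L+k)=c_1^2\tau_k^2/\lambda_k$. In particular $\Psi(\tau_0)\le c_1^4$. So (17) holds for $\hat f$ on the event of Lemma 3.

Condition on a sample in that event. The variables $\Psi(\hat e(x_i'))$ are independent, have mean at most $C$, and lie in $[0,U]$ with $U=16R^4n/L$. Any variable $X\in[0,U]$ satisfies $\mathbb Ee^{X/U}\le e^{2\mathbb EX/U}$. So, except with probability $\eta/8$,

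$$\int\Psi(\hat e)\,dP_n\le2\int\Psi(\hat e)\,d\rho_X+\frac{U\log(8/\eta)}n\le C.$$

By (15), $\Psi(a+a')\le16(\Psi(a)+\Psi(a'))$. As $f_{\mathcal H}$ is feasible in (6), we get $\int\Psi(|\tilde f-f_{\mathcal H}|)\,dP_n\le32\int\Psi(\hat e)\,dP_n\le C$. Lemma 5 now gives (17) for $\tilde f$. The total failure probability is at most $\eta$.

To deduce (i), let $\ell=L+\log(1/p)$ and $a=(\ell/(np))^{1/4}$. Then $L+\log(1+\ell/p)\le2\ell$, so $\Psi(a)\ge1/(2p)$. By (15), for all $t\ge0$,

$$t^2\le a^2+a^2\Psi(t)/\Psi(a)\le a^2+2pa^2\Psi(t).$$

Take $t=|f-f_{\mathcal H}|$, integrate over $S$ and use (17). This gives (7).

To deduce (ii), put $z=nt^4/L$. For $z\ge1$ we have $\Psi(t)\ge z/(2+\log z)$. So $z^{q/4}\le1+C_q\Psi(t)$ for all $t$ when $q<4$, and (17) gives the first bound. For $q\ge4$ and $t\le2R$ we have $t^q\le C_q\Lambda\Psi(t)/n$, and (17) gives the second. □

Next we prove Theorem 3.

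*Proof.* For $0<\sigma<1$ let $m=\lfloor\sigma^{-b}\rfloor$. Let $a_1,\dots,a_m\in\ell^2$ be orthogonal, with squared norm $\sigma^{1-\alpha}$. Give each of them mass $\sigma^\alpha$ and put the remaining mass at the origin. Then $T$ is $\sigma$ times a projection of rank $m$, and (4) holds because

$$\mathcal N_x(\lambda)\le\frac{\sigma^{1-\alpha}}{\sigma+\lambda}\le\lambda^{-\alpha},\qquad\int\mathcal N_x(\lambda)\,d\rho_X\le\frac{\sigma^{1-b}}{\sigma+\lambda}\le\lambda^{-b}.$$

Let $y=\pm1$, with mean $\theta_i$ at $a_i$ and mean zero at the origin. Condition (3) reads $\sigma^{\alpha-2r}\sum\theta_i^2\le1$. The Kullback–Leibler divergence of the law of the sample from its law under $\theta=0$ is at most $n\sigma^\alpha\sum\theta_i^2$.

(i) We use Fano's inequality (Tsybakov, 2009, Chapter 2): if $H$ laws have divergence at most $\kappa$ from a common law, then every test among them errs with average probability at least $1-(\kappa+\log2)/\log H$.

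First take $\sigma=n^{-1/(2r+b)}$ and $\theta_i=\pm t$, with $t=c(n\sigma^\alpha)^{-1/2}\le c$. For $c\le1$, condition (3) holds and $\kappa\le c^2m$. By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ sign vectors that pairwise differ in at least $m/8$ places. The corresponding regression functions are separated in $L^q$ by

$$2t(m\sigma^\alpha/8)^{1/q}\ge c_q\,\sigma^{r-(\alpha-b)\vartheta}.$$

Next take $\sigma=(\log n/n)^{1/(2r)}$ and the $m$ vectors $\theta$ with a single nonzero entry $t=c\sigma^{r-\alpha/2}$. Then (3) holds, $\kappa\le c^2\log n$, and $\log m\ge\frac b{4r}\log n$ for large $n$. The separation is at least $t\sigma^{\alpha/q}=c\sigma^{r-\alpha\vartheta}$.

In both cases, for small $c$ and large $n$, every test errs with average probability at least $1/2$. So under one of the laws the estimator misses $f_\rho$ by half the separation with that probability.

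(ii) Take $\sigma=n^{-1/(2r+2b/q)}$. Fix $0<\delta\le1$ with $4\gamma_{1/2}\sqrt{B\delta}\le1/2$, and replace $a_1$ by $\sqrt\delta\,a_1$, which preserves (4). Let $\theta_1=\delta^r\sigma^{r-\alpha/2}$ and $\theta_i=0$ for $i\ge2$. Then (3) holds, since $\sigma^\alpha\theta_1^2=(\delta\sigma)^{2r}$.

Let $n_i$ be the number of examples at $a_i$ and $\bar y_i$ their mean output. Each $a_i$ is an eigenvector of $T_{\mathbf x}$ with eigenvalue $\hat\sigma_i=n_i\|a_i\|^2/n$, and

$$f_{\mathbf z}^\lambda(a_i)=\hat\sigma_ig_\lambda(\hat\sigma_i)\,\bar y_i .$$

The numbers $m$, $n\sigma^\alpha$ and $n\sigma^\alpha\theta_1^2$ grow as positive powers of $n$. So the following hold together with probability tending to one.

- All $n_i$ lie in $[n\sigma^\alpha/2,\,2n\sigma^\alpha]$, by Chernoff's bound.
- $|\bar y_1|\le2\theta_1$, by Chebyshev's inequality.
- At least $m/8$ indices $i\ge2$ have $n_i\bar y_i^2\ge1/4$. Indeed, given the inputs these events are independent, and each has probability at least $3/16$ by the Paley–Zygmund inequality.

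If $\lambda\ge8B\delta\sigma$, then $|\hat\sigma_1g_\lambda(\hat\sigma_1)|\le1/4$. The error at $a_1$ is at least $\theta_1/2$, so the $L^q$ error is at least $c\sigma^{r-\alpha\vartheta}$.

If $\lambda<8B\delta\sigma$, then $|1-\hat\sigma_ig_\lambda(\hat\sigma_i)|\le\gamma_{1/2}\sqrt{16B\delta}\le1/2$ for $i\ge2$. The error at $a_i$ is at least $|\bar y_i|/2$, so the $L^q$ error is at least

$$c\,(m\sigma^\alpha)^{1/q}(n\sigma^\alpha)^{-1/2}\ge c_q\,\sigma^{r-\alpha\vartheta}.$$

The two cases cover every $\lambda$. □

Last, we prove Theorem 4.

*Proof.* If $\hat c(x)$ is not a most probable class, its conditional excess error lies between $\Delta(x)$ and $2\hat e(x)$. So for every $t>0$,

$$\mathcal R(\hat c)-\mathcal R^*\le2\int\hat e\,\mathbf 1_{\{\Delta\le2\hat e\}}\,d\rho_X\le2t\,\rho_X(\Delta\le2t)+2t^{-3}\|\hat e\|_4^4 .$$

Theorem 1 gives $\|\hat e\|_4^4\le C\Lambda/n$. It remains to take $t=(\Lambda/n)^{1/(4+\beta)}$. □
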